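\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\hat\mu}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\title{Separating Gaussian Mixtures with Linear Models:\\ an Entropy Formula for Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The last layer of a modern classifier often has as many classes as input dimensions, or far more. We determine when $n$ points from a balanced mixture of $K$ Gaussians in dimension $d$ are linearly separable, for $K\to\infty$ at any rate with $\log K=o(d)$. For arbitrary means and an arbitrary shared covariance, the transition occurs where $Kd/2n=H^\star+o(\log K)$. Here $H^\star$ is the conditional entropy of the label given the input, maximised over sub-families of classes. A linear classifier thus stores half a nat per weight, and has to store only the part of the labels that the inputs leave undetermined. We also obtain the minimal cross-entropy training loss to the same precision. It follows Wilks' classical formula, class by class, until it reaches zero. Finally, we give the threshold for mixtures with random means and several non-commuting covariances. There the multi-class capacity can exceed the one-versus-rest capacity by an arbitrarily large factor.
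\end{abstract}

\section{Introduction}
A hyperplane in $\R^d$ can fit about $2d$ points with random binary labels \cite{Cover}. This separability threshold marks the onset of interpolation and the disappearance of the maximum likelihood estimator, and for two classes it is known in many data models \cite{CS,Deng,Mignacco}. Language models and recognition systems, however, end in a linear classifier with thousands or millions of classes.

Loureiro, Sicuro, Gerbelot, Pacco, Krzakala and Zdeborov\'a \cite{Loureiro} asked for the threshold of data made of $K$ clusters. For fixed $K$ they reduced convex empirical risk minimisation on a Gaussian mixture to fixed-point equations with of order $K^3$ unknowns. Solving these numerically for small $K$, they saw the threshold rise with $K$ and fall with the noise. This leaves open which property of a mixture sets the threshold, and what happens when $K$ is not small compared with $d$. We show that for many classes the answer is a conditional entropy.

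\paragraph{Model definition} We observe $m$ independent points from each of $K$ Gaussian clusters,
\[
x_{ki}\sim\cN(\mu_k,\Sigma_k),\qquad k\in[K],\ i\in[m],
\]
and write $n=Km$ and $\alpha=n/d$. A \emph{linear classifier} is a family of affine scores $s_k(x)=w_k\cdot x+b_k$ on $\R^d$. The sample is \emph{separable} if some linear classifier satisfies $s_k(x_{ki})>s_l(x_{ki})$ for all $i$ and all $l\ne k$. The minimal cross-entropy training loss is
\[
\epsilon_\ell=\inf_{(s_k)}\ \avg_{k,i}\Big[\log\sum_{l=1}^Ke^{s_l(x_{ki})}-s_k(x_{ki})\Big],
\]
where $\avg$ is the arithmetic mean and logarithms are natural. This loss vanishes on separable samples. The abbreviation w.h.p.\ means with probability tending to one. We write $\alpha^\star\sim a_K$ if, for every fixed $\eps>0$, the sample is w.h.p.\ separable when $\alpha\le(1-\eps)a_K$ and w.h.p.\ not separable when $\alpha\ge(1+\eps)a_K$.

Our \textbf{main contributions} are as follows.
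\begin{description}[wide=0pt,noitemsep]
\item[(C1)] Theorem~\ref{th:sep} expresses the separability threshold through the conditional entropy of the mixture. Nothing is assumed about the means or the shared covariance. The number of classes may diverge arbitrarily slowly, or almost exponentially in $d$.
\item[(C2)] Theorem~\ref{th:loss} gives the training loss in closed form on both sides of the threshold.
\item[(C3)] Theorem~\ref{th:het} gives the threshold when the classes have several different covariances and Gaussian means.
\item[(C4)] Sec.~\ref{sec:ex} evaluates the formulas. For the model studied numerically in \cite{Loureiro}, with noise variance $\Delta$, they give $\alpha^\star\sim K/(2\log K-1/\Delta)$.
\end{description}

\paragraph{Relation to previous work} For $K=2$ the threshold was found in \cite{CS} for the logistic model and in \cite{Deng,Mignacco} for Gaussian mixtures. With a fixed number of classes, exact asymptotics are available for mixtures \cite{TOS,Loureiro,Dandi} and for multinomial regression \cite{TB,AMS}. A matrix version of the Gaussian min-max theorem has recently been applied to multi-class least squares on mixtures \cite{MCGMT}. To our knowledge, none of these works gives the threshold for diverging $K$ or relates it to an entropy.

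The constant of half a nat per weight has a history in models with random labels. It appears in Gardner's replica computation for strongly biased patterns \cite{Gardner}, and it has been predicted for linear associative memories \cite{GGM}. Methods from physics have also been applied to Potts perceptrons \cite{NR,GK} and to sparsely labelled manifolds \cite{CLS}. The closest rigorous result is due to Donoho and Tanner \cite{DT}: for $n\gg d$, a typical set of $m$ among $n$ standard Gaussian points spans a face of their convex hull up to $m\approx d/(2\log(n/d))$. In our terms, this describes one class against the rest when all clusters coincide. It gives no upper bound on the multi-class threshold, and Sec.~\ref{sec:hetex} shows that the two notions can be far apart.

Our proofs borrow the Kashin--Garnaev--Gluskin inequality \cite{Kashin,GG}, the random sampling idea of Clarkson and Shor \cite{ClSh}, Kwapie\'n's use of Ehrhard's inequality \cite{Ehrhard,Kwapien}, and the truncated likelihood ratios of information theory \cite{HV,VH}.

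\section{Technical results}
All parameters may depend on $d$, and limits are taken along arbitrary sequences. We use the following assumptions.
\begin{description}[wide=0pt,noitemsep]
\item[(A1)] $K\to\infty$ and $d\to\infty$, with $\log K=o(d)$.
\item[(A2)] The clusters share a positive definite covariance $\Sigma$. The means are arbitrary deterministic vectors.
\item[(A3)] $\kappa^{-1}\le\alpha\log K/K\le\kappa$ for a constant $\kappa$.
\end{description}
Let $p_k$ be the density of $\cN(\mu_k,\Sigma)$. For $k\in S\subseteq[K]$ put
\begin{equation}\label{eq:H}
h_k^S=\E_{x\sim p_k}\log\frac{\sum_{l\in S}p_l(x)}{p_k(x)},\qquad H(S)=\avg_{k\in S}h_k^S,\qquad H^\star=\max_{\emptyset\ne S\subseteq[K]}H(S),
\end{equation}
and $h_k=h_k^{[K]}$. Thus $H(S)$ is the Shannon entropy of the label given the input, when the label is uniform on $S$. Jensen's inequality gives $0\le h_k^S\le\log|S|$.

\begin{theorem}[Separability threshold]\label{th:sep}
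Assume (A1) and (A2), and fix $\eps>0$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $K/2\alpha\ge H^\star+\eps\log K$, the sample is w.h.p.\ separable.
\item If $K/2\alpha\le H^\star-\eps\log K$, the sample is w.h.p.\ not separable.
\end{enumerate}
In particular, if $\liminf H^\star/\log K>0$, then
\[
\alpha^\star\sim\frac{K}{2H^\star}.
\]
\end{theorem}

Since $K/2\alpha=d/2m$, the criterion compares $mH^\star$ with $d/2$. The first quantity is the information needed to specify the labels of $m$ points once their positions are known. The second is half the number of weights that belong to one class. The maximum over $S$ appears because one inseparable sub-family makes the whole sample inseparable.

\begin{theorem}[Training loss]\label{th:loss}
Under (A1)--(A3),
\[
\epsilon_\ell=\frac1K\sum_{k=1}^K\Big(h_k-\frac K{2\alpha}\Big)_++o_P(\log K).
\]
\end{theorem}

If every $h_k$ exceeds $K/2\alpha$, the fit improves on the log-likelihood of the true model by $Kd/2$ to leading order. This is half the number of parameters, as in Wilks' theorem \cite{Wilks}. For two classes that value is wrong as soon as $d$ is proportional to $n$ \cite{SCC}. With many classes it remains correct at sample sizes of the order of the threshold itself.

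\paragraph{The case of class-dependent covariances} When the covariances differ, the Bayes classifier is no longer linear and a different formula is needed. We replace (A2) as follows.
\begin{description}[wide=0pt]
\item[(A2$'$)] The classes are divided into a fixed number $A$ of types, each with at least $K/\kappa$ classes. Type $a$ has covariance $\Sigma_a$, with $\kappa^{-1}I\preceq\Sigma_a\preceq\kappa I$. The means are independent, and those of type $a$ have law $\cN(0,\Gamma_a)$ with $0\preceq\Gamma_a\preceq(\kappa\log K/d)I$.
\end{description}
These matrices need not commute. For a probability vector $\theta$ on the types let $\Sigma_\theta=\sum_a\theta_a\Sigma_a$. For $a\in B\subseteq[A]$ define
\begin{equation}\label{eq:v}
v_a(B)=\min_{\theta:\ \operatorname{supp}\theta\subseteq B}\tr\big[(\Gamma_a+\Sigma_a/m)\,\Sigma_\theta^{-1}\big],\qquad v^\star=\min_{\emptyset\ne B\subseteq[A]}\ \max_{a\in B}\ v_a(B).
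\end{equation}

\begin{theorem}[Several covariances]\label{th:het}
Assume (A1), (A2$'$), (A3) and $(\log K)^3=o(d)$, and fix $\eps>0$. The sample is w.h.p.\ separable if $v^\star\ge(2+\eps)\log K$, and w.h.p.\ not separable if $v^\star\le(2-\eps)\log K$.
\end{theorem}

\paragraph{Narrative of the proof} We regard the $K$ empirical centroids as a code for the Gaussian channel, and each training point as a noisy copy of its centroid. Sampling error displaces the centroids in nearly orthogonal directions, by $\sqrt{d/m}$ each. This gives every codeword $d/2m$ extra nats. When they exceed $H^\star$, a nearest-centroid rule classifies almost all points of every class with a margin. The remaining errors can be removed: an obstruction to separability consists of linear dependencies among the points, and such dependencies cannot concentrate on a small part of a class.

The converse is harder. There are $Kd\gg n$ weights, of unrestricted sizes, so uniform convergence over all classifiers fails. We keep a random fraction $K^{-\eps}$ of the scores and use their soft maximum $T$ as a reference. This convex function has so few parameters that a uniform law of large numbers holds for it, with no bound on the weights. Convexity and Ehrhard's inequality then show that, for most classes, the score plus the training loss of the class exceeds $T$ on a set of constant Gaussian measure around the centroid. Random sampling ensures that these sets overlap little. They therefore form a list decoder for the code, and a channel coding converse bounds the loss from below. The details are in Appendix~\ref{app:proof}. Theorem~\ref{th:het} is proved in Appendix~\ref{app:het}.

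\paragraph{Scope} The results are sharp to leading order in $\log K$. They do not give the threshold at fixed $K$, and if $H^\star=o(\log K)$ they show only that it lies far above $K/\log K$. We do not treat test error or non-Gaussian clusters. Some upper bound on $K$ is necessary: a sample with $m=1$ is always separable by the nearest-neighbour rule, so Theorem~\ref{th:sep}(ii) fails for coinciding clusters with $\log K\ge d$.

\section{Results on specific mixtures}\label{sec:ex}

\subsection{Gaussian means}
We begin with the model of \cite[Sec.~3.2]{Loureiro}, and allow its noise variance to depend on $K$.

\begin{corollary}
Assume (A1). Let the means be i.i.d.\ $\cN(0,I/d)$ and let $\Sigma=\Delta I$, with $\limsup 1/(2\Delta\log K)<1$. Then
\[
\alpha^\star\sim\frac{K}{2\log K-1/\Delta},\qquad\text{and under (A3)}\qquad\epsilon_\ell=\Big(\log K-\frac1{2\Delta}-\frac K{2\alpha}\Big)_++o_P(\log K).
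\]
\end{corollary}
\begin{proof}
Rescale so that $\Sigma=I$. W.h.p., $|\mu_k|^2=(1+o(1))/\Delta$ and $|\mu_k-\mu_l|^2=(2+o(1))/\Delta$ for all $k\ne l$. By (F1) of Appendix~\ref{app:back} with $Y=0$, the function $\log\sum_{l\ne k}p_l/p_k$ has mean at most $\log K-1/2\Delta+o(\log K)$ under $p_k$. It is $O(\sqrt{\log K})$-Lipschitz, so the same bound holds for $h_k$, and hence for $h_k^S\le h_k$. Conversely, the mutual information $\log K-H([K])$ is at most the average relative entropy of $p_k$ with respect to $\cN(0,I)$, which is $\avg_k|\mu_k|^2/2$. So $H^\star$, and all but $o(K)$ of the $h_k$, equal $\log K-1/2\Delta+o(\log K)$. Apply Theorems~\ref{th:sep} and~\ref{th:loss} conditionally on the means.
\end{proof}

At fixed $\Delta$, the growth in $K$ observed in \cite{Loureiro} therefore follows the law $K/(2\log K)$. The noise level enters at leading order once $1/\Delta$ is comparable with $\log K$. The denominator vanishes at $1/\Delta=2\log K$, which is Shannon's threshold for reliable decoding of the true means.

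\subsection{Structured means}
Let each of $K=2^r$ classes be a list of $r$ binary attributes, with means $\{\pm c\}^r\times\{0\}^{d-r}$ for a fixed $c$, and let $\Sigma=I$. Put $h(c)=\E\log(1+e^{-2c^2-2c\xi})$ with $\xi\sim\cN(0,1)$. Conditional entropy is subadditive over attributes. By concavity and symmetry, each term is largest for a uniform attribute. Hence $H^\star=rh(c)$ and $\alpha^\star\sim K/(2rh(c))$.

As a second example, fix $\gamma\in(0,1)$, let $K^\gamma$ clusters coincide, and place all the others sufficiently far apart. Then $H([K])\to0$, but $H^\star=(\gamma+o(1))\log K$ and $\alpha^\star\sim K/(2\gamma\log K)$. A vanishing fraction of the classes sets the threshold.

\subsection{Centred clusters with different covariances}\label{sec:hetex}
Take $\Gamma_a=0$ in Theorem~\ref{th:het}. Then
\[
\alpha^\star\sim\bar v\,\frac{K}{2\log K},\qquad\bar v=\min_B\max_{a\in B}\min_{\operatorname{supp}\theta\subseteq B}\frac1d\tr[\Sigma_a\Sigma_\theta^{-1}].
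\]
A singleton $B$ gives $\bar v\le1$, so within this model equal covariances maximise the threshold. Differences of shape can lower it. For $\Sigma_1=\operatorname{diag}(uI_{d/2},I_{d/2})$ and $\Sigma_2=\operatorname{diag}(I_{d/2},uI_{d/2})$ one finds $\bar v=(1+\sqrt u)^2/(2+2u)$.

Differences of scale leave it unchanged: if $\Sigma_1=u\Sigma_2$ with $u>1$, then $\bar v=1$. In this case $v_2(\{1,2\})=d/um$. By Lemma~\ref{lem:ovr}, no class of type 2 can be cut from the rest by a hyperplane once $\alpha\ge(1+\eps)K/(2u\log K)$. The multi-class capacity is thus at least $u$ times the one-versus-rest capacity.

\appendix
\part*{Appendix}
\section{Proof}\label{app:proof}

\subsection{Required background}\label{app:back}
Write $L=\log K$ and $t=d/m=K/\alpha$. We assume (A1) and (A3) throughout; Sec.~\ref{app:end} removes (A3) from Theorem~\ref{th:sep}. Thus $t\asymp L$, $m\to\infty$ and $m=o(d)$. In this appendix the positive constants $c,C$ depend only on $\kappa$, and $o(\cdot)$ terms are uniform over classes. Separability, $\epsilon_\ell$ and \eqref{eq:H} are invariant under invertible linear maps, so under (A2) we take $\Sigma=I$.

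The centroids and residuals are $\hmu_k=\avg_ix_{ki}$ and $z_{ki}=x_{ki}-\hmu_k$. The residuals are independent of the centroids, and $z_{ki}\sim\cN(0,(1-1/m)\Sigma_k)$. Besides standard concentration inequalities \cite{BLM}, we use three facts.

\begin{description}[wide=0pt]
\item[(F1)] \emph{Gaussian interpolation} \cite{Chatterjee}. Let $X,Y$ be centred Gaussian vectors with $\E(X_l-X_j)^2\le\E(Y_l-Y_j)^2+\gamma$ for all $l,j$, where $\gamma\ge0$. For any reals $a_l$,
\[
\E\log\sum_le^{a_l+X_l}\le\E\log\sum_le^{a_l+Y_l}+\gamma/4 .
\]
Indeed, take $X,Y$ independent. The derivative along $\sqrt sX+\sqrt{1-s}\,Y$ is $\frac14\sum_{l,j}\E[q_lq_j]\{\E(X_l-X_j)^2-\E(Y_l-Y_j)^2\}$, where $q$ is the softmax vector.

\item[(F2)] \emph{Ehrhard's inequality} \cite{Ehrhard}. Let $\Phi$ be the standard normal distribution function and $z\sim\cN(0,I)$. The map $\mathcal C\mapsto\Phi^{-1}(\PP(z\in\mathcal C))$ is concave under Minkowski combinations of non-empty convex sets. Applied to sublevel sets, this shows that for convex $g$ the non-decreasing function $\varphi(y)=\inf\{u:\PP(g(z)\le u)\ge\Phi(y)\}$ is convex.

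\item[(F3)] \emph{Counting patterns} \cite{PR,BLM}. A list of $M$ affine functions on $\R^N$ takes at most $(C\max\{M/N,1\})^N$ sign patterns, zeros included. If a family of indicator functions takes at most $\Pi$ patterns on any $n$ points, then for $n$ independent points, not necessarily identically distributed, the expected supremum of the true minus the empirical average is at most $2\sqrt{2\log\Pi/n}$.
\end{description}

\begin{lemma}\label{lem:res}
Let $\Sigma_k\preceq\kappa I$, and let $g_1,\dots,g_K$ be $1$-Lipschitz functions independent of the residuals. Write $\E g_k$ for the mean of $g_k(z_{k1})$ over the residual. Then w.h.p.
\[
\max_k\avg_i|g_k(z_{ki})-\E g_k|^4\le C(1+L^2/m)=o(L^2).
\]
\end{lemma}
\begin{proof}
The $\ell^4$ norm of $(g_k(z_{ki})-\E g_k)_{i\le m}$ has mean at most $Cm^{1/4}$. It is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian array, so it exceeds $C(m^{1/4}+\sqrt L)$ with probability at most $K^{-2}$. Take a union bound over $k$.
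\end{proof}

The next lemma is a robust form of the fact that the median of a convex function of a Gaussian vector is at most its mean \cite{Kwapien}.

\begin{lemma}\label{lem:quant}
For every $\eps\in(0,1)$ there is $\eta\in(0,\eps)$ with the following property. Let $g:\R^d\to[0,\infty)$ be convex with $g(0)=0$, and let $z\sim\cN(0,I)$. There is $q\ge0$ such that, with $\mathsf a=\E\min\{g(z),q\}$,
\[
\PP(g(z)>q)\le\eta,\qquad\mathsf a\ge\eta q,\qquad\PP\big(g((1-\eps)z)\le(1-\eps/2)\mathsf a\big)\ge\tfrac12+\eta .
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be as in (F2), so that $g(z)$ has the law of $\varphi(\xi)$ with $\xi\sim\cN(0,1)$. For a large $y\ge1$ put
\[
\eta=1-\Phi(y),\qquad q=\varphi(y),\qquad y_0=\E(\xi-y)_+,\qquad y_1=\Phi^{-1}(\tfrac12+\eta).
\]
The first two claims are immediate. Jensen's inequality gives $\mathsf a=\E\varphi(\min\{\xi,y\})\ge\varphi(-y_0)$. Also $\mathsf a\ge(1-\Phi(1))\varphi(1)\ge\varphi(1)/7$. Since $\varphi$ is convex and non-negative,
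\[
\varphi(y_1)\le\varphi(-y_0)+(y_0+y_1)\varphi(1)\le\big(1+7(y_0+y_1)\big)\mathsf a\le(1+\eps/2)\mathsf a
\]
once $y$ is large in terms of $\eps$. To conclude, use $\PP(g(z)\le\varphi(y_1))\ge\frac12+\eta$ and $g((1-\eps)z)\le(1-\eps)g(z)$.
\end{proof}

\subsection{The nearest-centroid classifier}
Assume (A2). Put $D_{kl}=|\mu_k-\mu_l|^2$. Call $l$ \emph{near} $k$ if $D_{kl}\le100L$, and \emph{far} otherwise. For a vector $\beta\in[-2L,1]^K$ of log-priors define
\[
h_k(\beta)=\E\log\sum_l\exp\big(\beta_l-\beta_k+(\mu_l-\mu_k)\cdot z-D_{kl}/2\big),\qquad z\sim\cN(0,I).
\]
This function is convex and non-negative, and $h_k(0)=h_k$.

\begin{lemma}\label{lem:nc}
Fix $\beta\in[-2L,1]^K$ and let $s_l(x)=\hmu_l\cdot x-|\hmu_l|^2/2+\beta_l$. W.h.p.\ there are $e_{ki}\ge0$ with $\max_k\avg_ie_{ki}^2=o(L^2)$ such that, at every point $x_{ki}$,
\[
\log\sum_{l\ne k\text{ near}}e^{s_l-s_k}\le h_k(\beta)-\frac t2+o(L)+e_{ki},\qquad s_l-s_k\le-\frac{D_{kl}}{10}+e_{ki}\quad\text{for far }l .
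\]
\end{lemma}
\begin{proof}
The vectors $\hmu_k-\mu_k$ are i.i.d.\ $\cN(0,I/m)$. Chi-square and Gaussian tail bounds show that w.h.p., for all $k\ne l$,
\begin{equation}\label{eq:JL}
\big||\hmu_k-\hmu_l|^2-D_{kl}-2t\big|\le Ct\sqrt{L/d}+C\sqrt{D_{kl}L/m}=o(L+D_{kl}).
\end{equation}
Condition on centroids satisfying \eqref{eq:JL}. At the point $\hmu_k+z$ we have
\[
s_l-s_k=\beta_l-\beta_k+(\hmu_l-\hmu_k)\cdot z-|\hmu_l-\hmu_k|^2/2 .
\]
Let $F_k(z)$ be the logarithm in the statement; we omit it if the sum is empty. It is $C\sqrt L$-Lipschitz. Apply (F1) to $X_l=(\hmu_l-\hmu_k)\cdot z_{k1}$ and $Y_l=(\mu_l-\mu_k)\cdot z$, where $l\ne k$ is near $k$. By \eqref{eq:JL} we may take $\gamma=2t+o(L)$, and $|\hmu_l-\hmu_k|^2/2=D_{kl}/2+t+o(L)$. Hence
\[
\E F_k\le h_k(\beta)+t/2-t+o(L).
\]

Next let $G_k(z)=\max_{l\ne k}(\hmu_l-\hmu_k)\cdot z/|\hmu_l-\hmu_k|$. It is $1$-Lipschitz, with mean at most $2\sqrt L$. For far $l$, the distance $r=|\hmu_l-\hmu_k|$ satisfies $r^2\ge0.9D_{kl}\ge81L$. Therefore
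\[
s_l-s_k\le3L+2r\sqrt L+r|G_k-\E G_k|-\frac{r^2}2\le-\frac{r^2}9+2|G_k-\E G_k|^2 ,
\]
where we used $ru\le r^2/8+2u^2$. Take $e_{ki}=|F_k(z_{ki})-\E F_k|+2|G_k(z_{ki})-\E G_k|^2$ and apply Lemma~\ref{lem:res}.
\end{proof}

\begin{lemma}\label{lem:prior}
There is $\beta\in[-2L,1]^K$ with $\max_kh_k(\beta)\le H^\star+O(\log L)$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to bound $\min_\beta\sum_k\pi_kh_k(\beta)$ for each probability vector $\pi$. Take $\beta_k=\log(\pi_k+K^{-2})$ and $\pi'_k=e^{\beta_k}/(1+1/K)$. Then $\sum_k\pi_kh_k(\beta)\le(1+1/K)\sum_k\pi'_kh_k(\beta)$. The last sum is the conditional entropy of the label under the prior $\pi'$.

Group the classes by the value of $\lfloor L\beta_k\rfloor$. There are $O(L^2)$ groups, so revealing the group lowers this entropy by $O(\log L)$. Within a group $S$ we have $\pi'(k|S)\le e^{1/L}/|S|$. Since the true posterior minimises cross-entropy, the conditional entropy within $S$ is at most
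\[
\sum_{k\in S}\pi'(k|S)h_k^S\le e^{1/L}H(S)\le H^\star+O(1).\qedhere
\]
\end{proof}

\subsection{From few errors to none}
\begin{lemma}\label{lem:repair}
Let $\kappa^{-1}I\preceq\Sigma_k\preceq\kappa I$, let the means be arbitrary, and fix $\delta>0$. Suppose that w.h.p.\ there are a linear classifier and numbers $e_{ki}\ge0$, with $\max_k\avg_ie_{ki}^2=o(L^2)$, such that
\begin{equation}\label{eq:gap}
s_k(x_{ki})-s_l(x_{ki})\ge\delta\sqrt L\,\big(\sqrt L+|\mu_k-\mu_l|\big)-e_{ki}\qquad\text{for all $i$ and all }l\ne k .
\end{equation}
Then the sample is w.h.p.\ separable.
\end{lemma}
\begin{proof}
Index the points by $j\in[n]$, with labels $y_j$ and noise $\zeta_j=x_j-\mu_{y_j}$. We first check, following \cite{BDDW}, that w.h.p.
\begin{equation}\label{eq:KGG}
\Big|\sum_jv_j\zeta_j\Big|\ge c\sqrt d\,\|v\|_2-C\sqrt L\,\|v\|_1\qquad\text{for all }v\in\R^n .
\end{equation}
For a fixed unit vector $v$, the sum is Gaussian with covariance between $\kappa^{-1}I$ and $\kappa I$. Its norm lies in $[c\sqrt d,C\sqrt d]$ except with probability $2e^{-cd}$. Let $r=\lfloor c_0d/L\rfloor$. The $r$-sparse unit vectors have a net of small constant mesh and size $(Cn/r)^r=e^{(c_0+o(1))d}$. For small $c_0$, the two-sided bound therefore holds w.h.p.\ for all $r$-sparse unit vectors, with other constants. Split a general $v$ into blocks $v^0,v^1,\dots$ of $r$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v^i\|_2\le\|v\|_1/\sqrt r$, and the triangle inequality gives \eqref{eq:KGG}.

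Suppose that \eqref{eq:gap} and \eqref{eq:KGG} hold but the sample is not separable. Gordan's alternative gives weights $u_{jl}\ge0$ for $l\ne y_j$, not all zero, with
\begin{equation}\label{eq:gordan}
\sum_{j,l}u_{jl}\big(s_{y_j}(x_j)-s_l(x_j)\big)=0\qquad\text{for every linear classifier.}
\end{equation}
For each $k$ define $v^{(k)}_j=\sum_lu_{jl}$ if $y_j=k$, and $v^{(k)}_j=-u_{jk}$ otherwise. Eq.~\eqref{eq:gordan} says that $\sum_jv^{(k)}_j=0$ and $\sum_jv_j^{(k)}x_j=0$. It follows that
\[
\sum_jv_j^{(k)}\zeta_j=\sum_{j:\,y_j\ne k}u_{jk}(\mu_{y_j}-\mu_k).
\]
Put $U=\sum_{j,l}u_{jl}(\sqrt L+|\mu_{y_j}-\mu_l|)>0$. Applying \eqref{eq:KGG} to each $v^{(k)}$ and summing gives $\sqrt d\sum_k\|v^{(k)}\|_2\le CU$. Now insert \eqref{eq:gap} into \eqref{eq:gordan} and use the Cauchy--Schwarz inequality within each class:
\[
\delta\sqrt L\,U\le\sum_k\|v^{(k)}\|_2\Big(\sum_ie_{ki}^2\Big)^{1/2}\le CU\sqrt{m/d}\cdot o(L)=o(\sqrt L)\,U .
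\]
This is a contradiction.
\end{proof}

\subsection{A lower bound on the loss}
\begin{lemma}\label{lem:lower}
Under (A1)--(A3), $\epsilon_\ell\ge\avg_k(h_k-t/2)_+-o_P(L)$.
\end{lemma}
\begin{proof}
Choose, as a function of the sample, a classifier $(s_k)$ with loss at most $\epsilon_\ell+1$. Its loss on class $k$ is
\begin{equation}\label{eq:lk}
\ell_k=\avg_i\log\sum_le^{s_l(x_{ki})}-s_k(\hmu_k)\ge0 .
\end{equation}
Fix $\eps\in(0,1/10)$, take $\eta$ from Lemma~\ref{lem:quant}, and put $\sigma=(1-\eps)^2$ and $\varrho=K^{-\eps}$. Independently of the sample, let $R\subseteq[K]$ contain each class independently with probability $\varrho$. Define
\[
T(x)=\max_{\emptyset\ne J\subseteq R}\Big[\avg_{l\in J}s_l(x)+\log|J|\Big],\qquad Z_R(x)=\sum_{l\in R}e^{s_l(x)},\qquad\cA_k=\{x:s_k(x)+\ell_k\ge T(x)\},
\]
with $T=-\infty$ if $R$ is empty. The function $T$ is convex and piecewise affine, and
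\begin{equation}\label{eq:TZ}
e^T\le Z_R\le(1+L)e^T .
\end{equation}
The first bound is the inequality of arithmetic and geometric means. The second holds because the $j$th largest score in $R$ is at most $T-\log j$.

\emph{Step 1: the sets $\cA_k$ overlap little.} For $x\in\cA_k$, \eqref{eq:TZ} gives
\[
e^{-\ell_k}\le\min\{1,e^{s_k-T}\}\le2(1+L)\,e^{s_k}/Z_{R\cup\{k\}} .
\]
The set $R\cup\{k\}$ has the law of $R$ conditioned on $k\in R$. Hence, for every $x$,
\begin{equation}\label{eq:pack}
\E_R\sum_ke^{-\ell_k}\mathbf 1_{\cA_k}(x)\le\frac{2(1+L)}\varrho\,\E_R\sum_{k\in R}\frac{e^{s_k(x)}}{Z_R(x)}\le2(1+L)K^\eps .
\end{equation}

\emph{Step 2: a uniform law of large numbers.} W.h.p.\ $1\le|R|\le2\varrho K$, which we now assume. At each point, the maximum defining $T$ is attained by a set $J$ consisting of the highest scores in $R$. We break ties by a fixed rule. Let $T_k$ be the affine piece of $T$ selected at $\hmu_k$, and put
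\[
f_k(z)=(T-T_k)(\hmu_k+z),\qquad g_k(z)=f_k((1-\eps)z).
\]
Both functions are convex, non-negative and zero at the origin.

Let $\xi_1,\dots,\xi_K$ be standard Gaussian vectors independent of everything else, and put $\xi_{ki}=z_{ki}+\xi_k/\sqrt m$. The $\xi_{ki}$ are i.i.d.\ standard Gaussian, and independent of the centroids and of $R$. With $z$ a fresh standard Gaussian vector, define
\[
\tau_k=\sup_{u\in\R}\Big[\PP_z(g_k(z)>u)-\avg_i\mathbf 1\{g_k(\xi_{ki})>u\}\Big]\ge0 .
\]
We claim that $\avg_k\tau_k=o_P(1)$.

Condition on the centroids and on $R$. Consider all indicators $(k,\xi)\mapsto\mathbf 1\{g_k(\xi)>u_k\}$, indexed by the $N=|R|(d+1)$ parameters of $(s_l)_{l\in R}$ and by $u\in\R^K$. We count their patterns on $n$ points $(k,\xi_{ki})$ in three stages, using (F3).
\begin{itemize}[noitemsep]
\item The orderings of the scores at the $n+K$ points $\hmu_k+(1-\eps)\xi_{ki}$ and $\hmu_k$ are fixed by the signs of at most $2nK^2$ linear functions of the parameters. Since $N\ge m$, there are at most $(CK^3)^N$ possibilities.
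\item Given the orderings, the best size of $J$ at all these points is fixed by the signs of at most $2nK^2$ affine functions. This gives another factor $(CK^3)^N$.
\item All selected pieces of $T$ are now known, so each of the $n$ quantities $g_k(\xi_{ki})-u_k$ is affine in $N+K$ variables. This gives a factor $(Cn/(N+K))^{N+K}$.
\end{itemize}
We have $NL/n\le C\varrho L^2\to0$ and $K/n=1/m\to0$. The number of patterns is therefore $e^{o(n)}$. The claim follows from (F3), because the levels $u_k$ can be optimised separately.

\emph{Step 3: most sets $\cA_k$ are large.} Let $q_k,\mathsf a_k$ be given by Lemma~\ref{lem:quant} for $g_k$, and put $\bar f_k=\avg_if_k(z_{ki})$. When $\eps\sqrt m\ge1$, convexity gives
\[
g_k(\xi_{ki})\le(1-\eps)f_k(z_{ki})+\eps\,g_k\Big(\frac{\xi_k}{\eps\sqrt m}\Big)\le f_k(z_{ki})+\frac{g_k(\xi_k)}{\sqrt m}.
\]
Integrating the definition of $\tau_k$ over $u\in[0,q_k]$ gives $\avg_ig_k(\xi_{ki})\ge\mathsf a_k-\tau_kq_k$.

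The function $g_k$ depends only on the sample and on $R$, so it is independent of the vectors $\xi_1,\dots,\xi_K$. Thus $g_k(\xi_k)\le q_k$ for all but a fraction $\eta+o_P(1)$ of the classes. By Step 2, $\tau_k+m^{-1/2}\le\eps\eta/2$ for all but a fraction $o_P(1)$. A class with both properties satisfies
\[
\bar f_k\ge\mathsf a_k-(\tau_k+m^{-1/2})q_k\ge(1-\eps/2)\mathsf a_k .
\]
Since $f_k(\sigma z)=g_k((1-\eps)z)$, Lemma~\ref{lem:quant} yields
\begin{equation}\label{eq:half}
\PP_z\big(f_k(\sigma z)\le\bar f_k\big)\ge\tfrac12+\eta .
\end{equation}
On the other hand, \eqref{eq:lk} and \eqref{eq:TZ} give $s_k(\hmu_k)+\ell_k\ge\avg_iT(x_{ki})=T_k(\hmu_k)+\bar f_k$. The affine function $s_k+\ell_k-T_k$ is therefore at least $\bar f_k$ at $\hmu_k+\sigma z$ with probability at least $\frac12$. Intersecting with the event in \eqref{eq:half}, we obtain
\begin{equation}\label{eq:cover}
\PP_z(\hmu_k+\sigma z\in\cA_k)\ge\eta\qquad\text{for all but a fraction $\eps+o_P(1)$ of the classes.}
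\end{equation}

\emph{Step 4: change of measure.} We first show that far classes contribute $o(1)$ to $h_k$. Let $G$ be the maximum of $(\mu_l-\mu_k)\cdot z/|\mu_l-\mu_k|$ over far $l$. Each far term in the sum defining $h_k(0)$ is at most $e^{G^2/2}$. It is at most $K^{-10}$ unless $G>4\sqrt L$, an event of probability at most $K^{-7}$. The near terms include $l=k$, so they sum to at least one. Therefore
\[
\psi_k(z)=\log\sum_{l\text{ near }k}\exp\big((\mu_l-\mu_k)\cdot z-D_{kl}/2\big)
\]
has mean $h_k-o(1)$. As $\psi_k$ is $10\sqrt L$-Lipschitz, $\psi_k(z)=h_k+o_P(L)$.

Let $\tilde p_k$ and $\hat p_k$ be the densities of $\cN(\mu_k,\sigma^2I)$ and $\cN(\hmu_k,\sigma^2I)$, and put $\tilde p=\sum_l\tilde p_l$. Take $x=\hmu_k+\sigma z$, with $\hmu_k$ and $z$ both random. Then
\[
\log\frac{\hat p_k(x)}{\tilde p_k(x)}=\frac{|\hmu_k-\mu_k|^2}{2\sigma^2}+\frac{(\hmu_k-\mu_k)\cdot z}\sigma=\frac t{2\sigma^2}+o_P(L).
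\]
Moreover $x-\mu_k=\sigma'z'$, where $z'$ is standard Gaussian and $\sigma'^2=\sigma^2+1/m$. W.h.p., $|(\mu_l-\mu_k)\cdot z'|\le20L$ for all near $l$. On that event,
\[
\log\frac{\tilde p(x)}{\tilde p_k(x)}\ge\log\sum_{l\text{ near }k}\exp\frac{\sigma'(\mu_l-\mu_k)\cdot z'-D_{kl}/2}{\sigma^2}\ge\psi_k(z')-C\eps L .
\]
So there is a constant $C_1=C_1(\kappa)$ such that the set
\[
\cB_k=\{x:\ \hat p_k(x)\le K^{C_1\eps}e^{t/2-h_k}\,\tilde p(x)\}
\]
satisfies $\E\int_{\cB_k^c}\hat p_k\to0$, uniformly in $k$. By Markov's inequality and \eqref{eq:cover}, all but a fraction $\eps+o_P(1)$ of the classes satisfy
\[
\frac\eta2\le\int_{\cA_k\cap\cB_k}\hat p_k\le K^{C_1\eps}e^{t/2-h_k}\int_{\cA_k}\tilde p .
\]
Call these classes good. Multiply by $e^{h_k-t/2-\ell_k}$, sum over good $k$, and use \eqref{eq:pack} with $\int\tilde p=K$:
\[
\sum_{k\text{ good}}e^{h_k-t/2-\ell_k}\le\frac2\eta K^{C_1\eps}\int\sum_ke^{-\ell_k}\mathbf 1_{\cA_k}\,\tilde p=O_P\big(LK^{1+(C_1+1)\eps}\big).
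\]
Hence only $o_P(K)$ good classes have $\ell_k<h_k-t/2-(C_1+2)\eps L$. Every class has $\ell_k\ge0$ and $h_k\le L$. It follows that w.h.p.
\[
\epsilon_\ell+1\ge\avg_k\ell_k\ge\avg_k(h_k-t/2)_+-(C_1+4)\eps L .
\]
Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorems~\ref{th:sep} and~\ref{th:loss}}\label{app:end}
\paragraph{Training loss} By Lemma~\ref{lem:nc} with $\beta=0$, the nearest-centroid classifier has loss at most $(h_k-t/2)_++o(L)+e_{ki}$ at $x_{ki}$. Averaging gives the upper bound in Theorem~\ref{th:loss}. The lower bound is Lemma~\ref{lem:lower}.

\paragraph{Separability} Deleting points preserves separability, which allows us to assume (A3). In case (i) we have $t\ge2\eps L$. If $t>4L$, add points until $t=(4+o(1))L$. In case (ii) we have $t\le2L$ and $H^\star\ge\eps L$. If $t<\eps L$, delete points until $t=(\eps+o(1))L$. In both cases the hypothesis persists, possibly with a smaller $\eps$.

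For (i), apply Lemma~\ref{lem:nc} with the vector $\beta$ of Lemma~\ref{lem:prior}. At $x_{ki}$ we get $s_k-s_l\ge\eps L/2-e_{ki}$ for near $l\neq k$, and $s_k-s_l\ge\sqrt L\,|\mu_k-\mu_l|-e_{ki}$ for far $l$. So \eqref{eq:gap} holds with $\delta=\min\{\eps/22,1/2\}$, and Lemma~\ref{lem:repair} applies.

For (ii), let $S$ attain $H^\star$. Then $\log|S|\ge H^\star\ge\eps L$, so the classes in $S$ satisfy (A1)--(A3) by themselves. By Theorem~\ref{th:loss}, their minimal training loss is at least $H(S)-t/2-o_P(L)$, which is w.h.p.\ positive. These classes are then not separable, and neither is the whole sample. \qed

\section{Class-dependent covariances}\label{app:het}
This appendix proves Theorem~\ref{th:het}. Constants may now also depend on $A$ and $\eps$. We write $k\in a$ when class $k$ has type $a$. The centroids are independent, and those of type $a$ have law $\cN(0,\Omega_a)$ with $\Omega_a=\Gamma_a+\Sigma_a/m\preceq(CL/d)I$.

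Given $a\in B$, let $\theta^a$ attain the minimum in \eqref{eq:v}, and put $\nu_k=\Sigma_{\theta^a}^{-1}\hmu_k$ for $k\in a$. First-order optimality on the simplex gives $\tr[\Omega_a\Sigma_{\theta^a}^{-1}\Sigma_{a'}\Sigma_{\theta^a}^{-1}]\le v_a(B)$ for all $a'\in B$. Concentration of Gaussian quadratic forms and $L=o(d)$ then show that w.h.p., for all $k\in a$, $l\ne k$ and $a'\in B$,
\begin{equation}\label{eq:nu}
\nu_k\cdot\hmu_k=v_a(B)+o(L),\qquad\nu_k\cdot\hmu_l=o(L),\qquad\nu_k^\top\Sigma_{a'}\nu_k\le v_a(B)+o(L).
\end{equation}
For the same reason, w.h.p.\ all of $|\mu_k|$, $|\hmu_k|$ and $|\nu_k|$ are at most $C\sqrt L$.

\subsection{The separable phase}
Let $v^\star\ge(2+\eps)L$. Removing one type at a time, we can number the types so that $v_a:=v_a(\{a,\dots,A\})\ge(2+\eps)L$ for every $a$. For $k\in a$, define $\nu_k$ using $B=\{a,\dots,A\}$ and put
\[
s_k(x)=Q^{-a}\big(\nu_k\cdot x-\sqrt{2Lv_a}\big),
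\]
where $Q$ is a large constant.

Condition on the means and centroids, and consider a point of class $k\in a$. By \eqref{eq:nu}, its own score has mean at least $cQ^{-a}L$. The maximum of $K$ centred Gaussians of variance at most $v$ has mean at most $\sqrt{2Lv}$. So the largest competing score of type $a'$ has mean at most $o(L)$ if $a'\le a$, and at most $CQ^{-a-1}L$ if $a'>a$. For large $Q$, the mean gap to each type is therefore at least a constant times $L$. These $A$ gaps are $C\sqrt L$-Lipschitz functions of the residual. Let $e_{ki}$ be the sum of their absolute deviations from their means. Then \eqref{eq:gap} holds, Lemma~\ref{lem:res} bounds the $e_{ki}$, and Lemma~\ref{lem:repair} gives separability.

\subsection{The inseparable phase}
Index the points by $j$, with labels $y_j$ and noise $\zeta_j=x_j-\mu_{y_j}$. Let $\langle\cdot\rangle_a$ denote the average over the points of type $a$. Their mean $\bar x_a$ satisfies $|\bar x_a|=O_P(\sqrt{L/K})$. For $s(x)=w\cdot x+b$ put $\|s\|=|w|+|b|$. W.h.p., for all types $a$,
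\begin{equation}\label{eq:small}
\langle s_+\rangle_a\ge c\|s\|\qquad\text{for every affine $s$ with }b\ge0 .
\end{equation}
To see this, condition on the means and let $\|s\|=1$. Jensen's inequality and $|\avg_{k\in a}\mu_k|=o_P(1)$ bound the expectation of the left side below by a constant. Symmetrisation and contraction bound the uniform deviation by $O_P(\sqrt{d/n})=o_P(1)$.

\begin{lemma}\label{lem:tilt}
Let $a,a'\in B$ and $v_a(B)\le(2-\eps)L$. There is $\eta=\eta(\eps)>0$ such that w.h.p.\ there are weights $\Lambda_{jk}\ge0$, indexed by the points $j$ of type $a'$ and the classes $k\in a$, which vanish when $y_j=k$ and satisfy
\[
\max_j\avg_{k\in a}\Lambda_{jk}\le1+o(1),\qquad\max_{k\in a}\Big|\big\langle\Lambda_{jk}\,(x_j,1)\big\rangle_{a'}-\big((1+\eta)\Sigma_{a'}\nu_k,1\big)\Big|=o(1).
\]
\end{lemma}
\begin{proof}
Write $\Sigma=\Sigma_{a'}$, $\nu'_k=(1+\eta)\nu_k$ and $q_k=\nu_k'^\top\Sigma\nu'_k$. By \eqref{eq:nu}, $q_k\le(2-4\eta)L$ if $\eta$ is small. Set
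\[
\Lambda_{jk}=\exp(\nu'_k\cdot\zeta_j-q_k/2)
\]
if $y_j\ne k$ and this number is at most $K^{1-\eta}$. Otherwise set $\Lambda_{jk}=0$.

\emph{Columns.} Fix $k$ and condition on its mean and its points. Without the truncation, $\Lambda_{jk}$ is the likelihood ratio of $\cN(\Sigma\nu'_k,\Sigma)$ to $\cN(0,\Sigma)$. Under the first law its logarithm is $\cN(q_k/2,q_k)$, so the truncation removes mass at most $K^{-\eta^2/4}$. For $y_j\ne k$, the vectors $Y_j=\Lambda_{jk}\,(\zeta_j,1)$ are therefore i.i.d.\ with
\[
|\E Y_j-(\Sigma\nu'_k,1)|=o(1),\qquad\E|Y_j|^r\le r!\,K^{(1-\eta)(r-1)}(C\sqrt d)^r\quad(r\ge2).
\]
We use Bernstein's inequality in Hilbert space \cite{PS}: for independent centred vectors with $\E|Y|^r\le\frac12r!\,VM^{r-2}$, the mean of $N$ terms has norm above $u$ with probability at most $2\exp(-Nu^2/(2V+2Mu))$. Here $V=CK^{1-\eta}d$, $M=CK^{1-\eta}\sqrt d$ and $N\asymp n$. So the deviation is at most $K^{-\eta/4}$, except with probability $2\exp(-cK^{\eta/2}/L)$.

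The means contribute $\langle\Lambda_{jk}\mu_{y_j}\rangle_{a'}=\sum_{l\ne k}\lambda_l\mu_l$. The coefficients are independent of these $\mu_l$. They satisfy $0\le\lambda_l\le CK^{-\eta}$, and $\sum_l\lambda_l\le2$ on the event just described. Given the coefficients, the sum is a centred Gaussian vector of mean square at most $CK^{-\eta}L$. Its norm is at most $K^{-\eta/4}$, with an exceptional probability of the same form. A union bound over $k$ proves the second assertion for these weights.

\emph{Rows.} Fix $j$. The $\nu'_k$ with $k\in a$, $k\ne y_j$ are independent of $\zeta_j$ and are i.i.d.\ $\cN(0,\Psi)$, where $0\prec\Psi\preceq(CL/d)I$. Thus
\[
\E[\Lambda_{jk}\mid\zeta_j]\le\frac{\exp\big(\frac12\zeta_j^\top(\Psi^{-1}+\Sigma)^{-1}\zeta_j\big)}{\sqrt{\det(I+\Psi\Sigma)}}\le\exp\Big(\frac{\zeta_j^\top\Psi\zeta_j-\tr\Psi\Sigma}2+\frac{CL^2}d\Big).
\]
W.h.p., the centred quadratic form is $O(L\sqrt{\log n/d})$ for all $j$. This tends to zero because $L^3=o(d)$, so all the conditional means are at most $1+o(1)$.

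By the scalar Bernstein inequality, a row average exceeds its conditional mean by $K^{-\eta/4}$ with probability at most $\exp(-cK^{\eta/2})$. By Markov's inequality, the fraction $f$ of such rows is w.h.p.\ at most $\exp(-cK^{\eta/2}/2)$. Replace these rows by zero, which gives the first assertion. Since $n\gg d$, w.h.p.\ $\sup_{\|s\|\le1}\langle s^2\rangle_{a'}\le CL$. By the Cauchy--Schwarz inequality, the replacement changes each column average by at most $CK\sqrt{fL}=o(1)$.
\end{proof}

Now let $v^\star\le(2-\eps)L$, and choose $B$ with $v_a(B)\le(2-\eps)L$ for all $a\in B$. Suppose that $(s_k)$ separates the sample. Put $M=\max_ks_k$ and, for $k\in a$,
\[
\bar s_a=\avg_{l\in a}s_l,\qquad s_k^\circ=s_k-\bar s_a,\qquad\omega_a=\avg_{l\in a}\|s_l^\circ\|,\qquad M_a^\circ=\max_{l\in a}s_l^\circ .
\]
Separation implies $\omega_a>0$. Since the $s^\circ_k$ average to zero, $M_a^\circ\ge\frac12\avg_{k\in a}|s_k^\circ|$. So \eqref{eq:small} gives $\langle M_a^\circ\rangle_{a'}\ge c\,\omega_a$.

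The intercepts of the $s_k^\circ$ also average to zero. Lemma~\ref{lem:tilt} and $M_a^\circ\ge0$ therefore give, for $a,a'\in B$,
\[
(1+\eta)\avg_{k\in a}s_k^\circ(\Sigma_{a'}\nu_k)=\avg_{k\in a}\big\langle\Lambda_{jk}s_k^\circ(x_j)\big\rangle_{a'}+o(\omega_a)\le(1+o(1))\langle M_a^\circ\rangle_{a'} .
\]
Dividing by $1+\eta$ and using $M_a^\circ\le M-\bar s_a$, we get
\begin{equation}\label{eq:key}
\avg_{k\in a}s_k^\circ(\Sigma_{a'}\nu_k)\le\langle M\rangle_{a'}-\bar s_a(\bar x_{a'})-c\,\omega_a .
\end{equation}
By separation, $\langle M\rangle_a=\avg_{k\in a}s_k(\hmu_k)=\bar s_a(\bar x_a)+\avg_{k\in a}s_k^\circ(\hmu_k)$. Moreover $\hmu_k=\sum_{a'}\theta^a_{a'}\Sigma_{a'}\nu_k$. Let $\bar w_a$ be the slope of $\bar s_a$. Averaging \eqref{eq:key} with the weights $\theta^a$ yields
\[
\langle M\rangle_a+c\,\omega_a\le\sum_{a'\in B}\theta^a_{a'}\big[\langle M\rangle_{a'}+\bar w_a\cdot(\bar x_a-\bar x_{a'})\big].
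\]
The matrix $(\theta^a_{a'})$ is stochastic on $B$. Average the last inequality over a stationary distribution $\pi$. The terms in $M$ cancel, and
\begin{equation}\label{eq:circ}
c\sum_a\pi_a\omega_a\le\sum_{a,a'}\pi_a\theta^a_{a'}\,(\bar w_{a'}-\bar w_a)\cdot\bar x_{a'} .
\end{equation}
Finally,
\[
\langle(\bar s_{a'}-\bar s_a)_+\rangle_a\le\langle M-\bar s_a\rangle_a=\avg_{k\in a}s_k^\circ(\hmu_k)\le C\sqrt L\,\omega_a ,
\]
and the same holds with $a$ and $a'$ exchanged. One of $\pm(\bar s_{a'}-\bar s_a)$ has a non-negative intercept, so \eqref{eq:small} gives $|\bar w_{a'}-\bar w_a|\le C\sqrt L(\omega_a+\omega_{a'})$. By stationarity, the right side of \eqref{eq:circ} is at most $C\sqrt L\max_{a'}|\bar x_{a'}|\sum_a\pi_a\omega_a$. Since $\sqrt L\max_{a'}|\bar x_{a'}|=o_P(1)$, this is w.h.p.\ a contradiction, and Theorem~\ref{th:het} is proved. \qed

\subsection{One class against the rest}
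\begin{lemma}\label{lem:ovr}
Under the assumptions of Theorem~\ref{th:het}, let $v_a([A])\le(2-\eps)L$. Then w.h.p.\ no class of type $a$ is separated from all other points by a hyperplane.
\end{lemma}
\begin{proof}
Let $s(x)=w\cdot x+b$, with $\|s\|=1$, be positive on class $k\in a$ and negative on all other points. Lemma~\ref{lem:tilt} gives $s((1+\eta)\Sigma_{a'}\nu_k)\le o(1)$ for every $a'$. Averaging with the weights $\theta^a$ gives $(1+\eta)s(\hmu_k)-\eta b\le o(1)$, so $b\ge-o(1)$. Then \eqref{eq:small} gives $\langle s_+\rangle_a\ge c-o(1)$. But $s$ is positive on class $k$ only, so $\langle s_+\rangle_a\le\kappa\,s(\hmu_k)/K=o(1)$, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 14:326--334, 1965.
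\bibitem{CS} E.~J. Cand\`es and P.~Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.}, 48:27--42, 2020.
\bibitem{Deng} Z.~Deng, A.~Kammoun, and C.~Thrampoulidis. A model of double descent for high-dimensional binary linear classification. arXiv:1911.05822.
\bibitem{Mignacco} F.~Mignacco, F.~Krzakala, Y.~Lu, P.~Urbani, and L.~Zdeborov\'a. The role of regularization in classification of high-dimensional noisy Gaussian mixture. In \emph{ICML}, 2020.
\bibitem{Loureiro} B.~Loureiro, G.~Sicuro, C.~Gerbelot, A.~Pacco, F.~Krzakala, and L.~Zdeborov\'a. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. In \emph{NeurIPS}, 2021. arXiv:2106.03791.
\bibitem{TOS} C.~Thrampoulidis, S.~Oymak, and M.~Soltanolkotabi. Theoretical insights into multiclass classification: a high-dimensional asymptotic view. In \emph{NeurIPS}, 2020.
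\bibitem{Dandi} Y.~Dandi, L.~Stephan, F.~Krzakala, B.~Loureiro, and L.~Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933.
\bibitem{TB} K.~Tan and P.~C. Bellec. Multinomial logistic regression: asymptotic normality on null covariates in high-dimensions. In \emph{NeurIPS}, 2023.
\bibitem{AMS} K.~Asgari, A.~Montanari, and B.~Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint, 2025.
\bibitem{MCGMT} \emph{A convex Gaussian min-max theorem for matrix variables}. Preprint, arXiv:2612.44434.
\bibitem{Gardner} E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 21:257--270, 1988.
\bibitem{GGM} A.~Giorlandino, S.~Goldt, and A.~Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. Preprint, 2026.
\bibitem{NR} J.-P. Nadal and A.~Rau. Storage capacity of a Potts-perceptron. \emph{J. Physique I}, 1:1109--1121, 1991.
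\bibitem{GK} F.~Gerl and U.~Krey. Storage capacity and optimal learning of Potts-model perceptrons by a cavity method. \emph{J. Phys. A}, 27:7353--7372, 1994.
\bibitem{CLS} S.~Chung, D.~D. Lee, and H.~Sompolinsky. Classification and geometry of general perceptual manifolds. \emph{Phys. Rev. X}, 8:031003, 2018.
\bibitem{DT} D.~L. Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 22:1--53, 2009.
\bibitem{Kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41:334--351, 1977.
\bibitem{GG} A.~Yu. Garnaev and E.~D. Gluskin. The widths of a Euclidean ball. \emph{Dokl. Akad. Nauk SSSR}, 277:1048--1052, 1984.
\bibitem{ClSh} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4:387--421, 1989.
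\bibitem{Ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53:281--301, 1983.
\bibitem{Kwapien} S.~Kwapie\'n. A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces 9}. Birkh\"auser, 1994.
\bibitem{HV} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39:752--772, 1993.
\bibitem{VH} S.~Verd\'u and T.~S. Han. A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory}, 40:1147--1157, 1994.
\bibitem{Wilks} S.~S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Ann. Math. Statist.}, 9:60--62, 1938.
\bibitem{SCC} P.~Sur, Y.~Chen, and E.~J. Cand\`es. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields}, 175:487--558, 2019.
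\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Chatterjee} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem{PR} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316:573--577, 1993.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28:253--263, 2008.
\bibitem{PS} I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30:143--148, 1986.
\end{thebibliography}
\end{document}
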